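\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Three Layers Suffice for Energy Conservation in\\ Scattering Networks of Logarithmic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How deep and how wide must a convolutional feature extractor be if features of bandwidth $\delta$ are to retain a fraction $1-\eps$ of the energy of every signal of bandwidth $L$? At fixed depth, scattering networks based on Weyl-Heisenberg filters or wavelets need at least of the order of $L/\delta$ nodes. This paper considers scattering networks with the modulus non-linearity whose filters can be chosen freely at each node, subject to a Bessel bound of one. We prove that three layers and $\mathcal{O}(\log(L/\delta))$ nodes suffice for \emph{every} $\eps>0$. The implied constant depends on $\eps$, but the depth depends on neither $\eps$ nor $L$. We then show that this requires both depth and complex-valued filters. For a single layer, the optimal number of nodes jumps from logarithmic to linear in $L/\delta$ when the retained fraction passes $\pi/4$. For real-valued filters, a sublinear number of nodes requires depth at least of order $\log(1/\eps)$. In our construction, the first layer makes all inputs look like Gaussian noise or pure tones, and the next two layers turn Gaussian noise into signals of almost constant modulus.
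\end{abstract}

\section{INTRODUCTION}

The cost of running a convolutional neural network is governed by its topology. Each node requires a convolution, and the layers have to be evaluated one after the other. One would therefore like to know the smallest topologies that still extract most of what is contained in the input. Scattering networks \cite{Mallat,WB}, which alternate convolutions with the modulus and output low-pass filtered feature maps, allow this question to be posed precisely: the features should contain all but a fraction $\eps$ of the input energy.

For given filters, much is known about the depth this takes. The energy not yet extracted decays exponentially with depth for uniform covering frames \cite{CL} and, on Sobolev inputs, for classes of wavelets \cite{Wald,Energy}. For wavelets it can decay arbitrarily slowly on general square-integrable inputs \cite{FG}. It tends to zero for every Parseval filter bank whose low-pass filter does not vanish at frequency zero, although not always exponentially \cite{Getter}.

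Width has received less attention. Czaja and Li \cite{CL} truncate time-frequency scattering networks in width and depth for essentially band-limited inputs. Wiatowski, Grohs, and B\"olcskei \cite{Topology} study the interplay of depth and width. They show that any fixed depth can meet any accuracy $\eps$ if Weyl-Heisenberg (WH) or wavelet filters are made sufficiently narrow. They also count, in part heuristically, the nodes that matter for inputs of bandwidth $L$, and minimize this count over the WH bandwidth. Their WH networks, like those in \cite{CL}, have a size that is at least linear in $L$. This leaves open what a network of fixed depth can achieve when the minimization is over \emph{all} filters.

There is a natural guess. Any filter turns complex white noise into a complex Gaussian signal, and the mean of the modulus of such a signal carries the fraction $\pi/4$ of its energy. A network with far fewer nodes than the bandwidth should then extract only a fixed fraction of the remaining energy per layer, and so need depth of order $\log(1/\eps)$.

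\textit{Contributions.} We show that this guess is wrong. For every $\eps>0$, there are networks of depth three with $\mathcal{O}(\log L)$ nodes that retain the fraction $1-\eps$ of the energy of all inputs of bandwidth $L$ (Theorem \ref{main}). Two layers already retain more than $99.6\%$. We also prove lower bounds that explain why the classical designs miss this effect (Theorem \ref{lower}). A linear number of nodes is needed at any fixed depth if the filters have bounded $L^1$-norm, at depth one if more than $\pi/4$ of the energy is to be retained, and at depth below $c\log(1/\eps)$ if the filters are real-valued. For a single layer, the bounds determine the order of the optimal size for all $\eps\ne1-\pi/4$.

\section{FINITE SCATTERING NETWORKS}

We write $e(x):=e^{2\pi ix}$, $\widehat f(\omega):=\int f(x)e(-\omega x)\,dx$, and $\T:=\R/\Z$. The $L^2$-norm on $\R$, on $\T$, or on a probability space is denoted by $\|\cdot\|$. For a finite family of functions, $\|\cdot\|^2$ is the sum of the squared norms. The space $L^2_L(\R)$ consists of the $f\in L^2(\R)$ with $\supp\widehat f\subseteq[-L,L]$.

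Fix $\delta>0$. A \emph{network} is a finite rooted tree in which every node $q$ carries an output-generating filter $\chi_q$, and every node other than the root carries a filter $g_q$. All filters are in $L^1(\R)\cap L^2(\R)$, and
\begin{equation}\label{bessel}
\supp\widehat{\chi_q}\subseteq[-\delta,\delta],\qquad |\widehat{\chi_q}|^2+\sum_{q'\text{ child of }q}|\widehat{g_{q'}}|^2\le1 .
\end{equation}
The feature map at the root is the input $f$, and $U[q']f:=|(U[q]f)*g_{q'}|$ if $q'$ is a child of $q$. The \emph{depth} is the largest distance of a node from the root. The energy of the features is
\[
\mathcal E(f):=\sum_q\|(U[q]f)*\chi_q\|^2 .
\]
By \eqref{bessel}, every layer is non-expansive and $\mathcal E(f)\le\|f\|^2$. Pruning a Parseval scattering network with a band-limited output-generating filter, as in \cite{CL,Topology}, yields a network in this sense. Our definition is more general in that the filter bank may differ from node to node.

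Following \cite[Section 4]{Topology}, we fix $\eps\in(0,1)$ and require
\begin{equation}\label{goal}
\mathcal E(f)\ge(1-\eps)\|f\|^2,\qquad\forall f\in L^2_L(\R).
\end{equation}
By dilation, only the ratio $M:=L/\delta$ matters, and we assume $M\ge2$. Let $\Xi_N(\eps,M)$ be the smallest number of nodes in a network of depth at most $N$ that satisfies \eqref{goal}.

\section{NETWORKS OF DEPTH THREE}

Our main result is the following.

\begin{theorem}\label{main}
Let
\[
\eps_1:=1-\frac\pi4\approx0.215,\qquad \eps_2:=1-\frac{\sqrt{143}}{12}\approx0.0035,\qquad \eps_3:=0 .
\]
For $N\in\{1,2,3\}$ and every $\eps>\eps_N$, there is a constant $C(\eps)$ such that
\[
\Xi_N(\eps,M)\le C(\eps)\log M,\qquad\forall M\ge2 .
\]
\end{theorem}

The networks we construct generate outputs in their last layer only. Apart from a final smoothing, the filters in the second and third layers have finitely many taps. The tap weights depend only on $\eps$, while the tap spacing depends on the first-layer ancestor. Unlike the filters in \cite{Topology}, they are neither analytic nor high-pass. The proof is an existence proof, and the constant $C(\eps)$ it gives is very large.

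We first describe the part of the network that follows a first-layer filter. Let $\mu_1,\dots,\mu_B,\nu$ be trigonometric polynomials on $\T$ with $\sum_b|\mu_b|^2\le1$ and $|\nu|\le1$. For an invertible measure-preserving map $T$ and $\mu(\theta)=\sum_l\widehat\mu(l)e(l\theta)$, put $\mu(T)F:=\sum_l\widehat\mu(l)\,F\circ T^l$. Define the cascade
\[
\cC_TF:=\Big(\Big|\nu(T)\big|\mu_b(T)|F|\big|\Big|\Big)_{b=1}^B .
\]
We assign it depth three in general, depth two if $\nu=1$, and depth one if in addition $B=1$ and $\mu_1=1$. The map $\cC_T$ is positively homogeneous and, by the spectral theorem, non-expansive in $L^2$. It is also local: there are an integer $l_0$ and a Lipschitz map $\Psi$, both independent of $T$, with
\begin{equation}\label{local}
\cC_TF(x)=\Psi\big((|F(T^lx)|)_{|l|\le l_0}\big).
\end{equation}
We write $\cC_\tau$ when $T$ is translation by $\tau$ on $\T$ or $\R$.

We test the cascade on $D$ tones with Gaussian amplitudes. Let $z=(z_1,\dots,z_D)$ have independent circular complex Gaussian entries with $\E|z_d|^2=1$, let $a_1,\dots,a_D\in\T$ be distinct, and set
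\[
S(z):=D^{-1/2}\sum_dz_d,\qquad Rz:=(e(a_d)z_d)_d,\qquad \varphi:=B^{-1/2}\sum_b(\cC_RS)_b .
\]
The function $\varphi:\C^D\to\R$ is Lipschitz. We call these data a \emph{model with gain} $\gamma\in(0,1]$ if
\begin{equation}\label{gain}
\E\varphi(z)\ge\gamma\qquad\text{and}\qquad\sum_b|\nu(0)\mu_b(0)|^2\ge\gamma^2 .
\end{equation}
The first condition concerns the response to Gaussian noise, and the second the response to a pure tone.

\begin{proposition}\label{model}
For $N\in\{1,2,3\}$ and $0<\gamma<\sqrt{1-\eps_N}$, there is a model of depth $N$ with gain $\gamma$.
\end{proposition}

\begin{proposition}\label{transfer}
Given a model of depth $N$ with gain $\gamma$, and $\eps>1-\gamma^2$, there is a constant $C$ such that $\Xi_N(\eps,M)\le C\log M$ for all $M\ge2$.
\end{proposition}

Theorem \ref{main} follows by combining the two propositions, which are proved in the next two sections.

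\section{FLATTENING THE ENVELOPE OF GAUSSIAN NOISE}

The variable $|S|^2$ is standard exponential, and the Laguerre polynomials $L_k$ form an orthonormal basis for its law. Since $\int_0^\infty\sqrt y\,L_k(y)e^{-y}dy=(-1)^k\frac{\sqrt\pi}2\binom{1/2}k$, we have
\begin{equation}\label{rayleigh}
|S|=\sum_{k\ge0}\pm\sqrt{p_k}\,L_k(|S|^2),\qquad p_k:=\frac\pi4c_k,\qquad c_k:=\binom{1/2}k^2,\qquad\sum_kp_k=1 .
\end{equation}
We think of $p_k$ as the energy at level $k$ and set
\[
P(\rho):=\sum_kc_k\rho^k=1+\frac\rho4+\frac{\rho^2}{64}+\frac{\rho^3}{256}+\cdots .
\]

The idea is that a filter bank can rearrange $|S|$ freely within each level, provided that the energies $p_k$ are kept. If all coefficients of $\log P$ were non-negative, we could rearrange $|S|$ into $e^{iW}$ with $W$ real Gaussian, and two layers would suffice. Exactly one coefficient is negative. We compensate for it by a factor whose modulus can be made constant by one more layer.

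\begin{lemma}\label{coeff}
Let $t:=1/12$ and $P_0(\rho):=(1-t^2\rho^2)^{-1/2}\exp\big(\frac{\rho}{4(1+t\rho)}\big)$. Then
\[
P(\rho)=P_0(\rho)\exp\Big(\sum_{k\ge2}\alpha_k\rho^k\Big),\qquad\text{with }\alpha_k\ge0\text{ and }\sum_k\alpha_k<\infty .
\]
\end{lemma}

\begin{proof}
We have $c_{k-1}/c_k=(2k/(2k-3))^2$. Hence $k^3c_k$ is decreasing for $k\ge1$, and its limit is $1/(4\pi)$ by Stirling's formula. In particular, $1/13\le k^3c_k\le1/9$ for $k\ge3$.

Write $P=(1+\rho/8)^2(1+V)$. Then $V=\sum_{k\ge3}v_k\rho^k$, where $v_k=c_k-v_{k-1}/4-v_{k-2}/64$ and $v_1=v_2=0$. Thus $v_3=c_3$ and $v_4=0.36\,c_4$. For $k\ge5$ we have $c_{k-1}\le2.1\,c_k$ and $c_{k-2}\le5.3\,c_k$, so induction gives $c_k/3\le v_k\le c_k$ for all $k\ge3$. Consequently, $k^3v_k\ge1/39$, while
\[
k^3\sum_{j=3}^{k-3}v_jv_{k-j}\le\frac1{81}\sum_{j=3}^{k-3}\Big(\frac1j+\frac1{k-j}\Big)^3\le\frac8{81}\sum_{j\ge3}j^{-3}\le\frac1{81}.
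\]
So $V^2\le V/2$ coefficientwise. Pairing consecutive terms of the logarithmic series yields $\log(1+V)\ge V-V^2/2\ge3V/4$ coefficientwise. The coefficients $\lambda_k$ of $\log P$ therefore satisfy
\[
\lambda_1=\frac14,\qquad\lambda_2=-\frac1{64},\qquad\lambda_k\ge\frac1{52k^3}+\frac{2(-1)^{k-1}}{k\,8^k}\quad(k\ge3).
\]

The coefficients of $\log P_0$ are $\lambda_k^0=3t^k$ for odd $k$ and $\lambda_k^0=(1/k-3)t^k$ for even $k$. We compare the two sequences.
\begin{itemize}
\item[i)] $\lambda_1^0=\lambda_1$ and $\lambda_2^0=-5/288<\lambda_2$.
\item[ii)] $\lambda_3\ge1/1404+1/768>1/576=\lambda^0_3$.
\item[iii)] For even $k\ge4$, we have $8^k\ge104k^2$ and hence $\lambda_k\ge0>\lambda_k^0$.
\item[iv)] For odd $k\ge5$, we have $12^k\ge156k^3$ and hence $\lambda_k\ge\lambda_k^0$.
\end{itemize}
Thus $\alpha_k:=\lambda_k-\lambda_k^0\ge0$. The $\alpha_k$ are then dominated by the coefficients of $P/P_0$, which are summable.
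\end{proof}

Let $x_1,x_2,\dots$ be independent standard real Gaussians and let $h_d$ be the orthonormal Hermite polynomials. To the basis function $\prod_rh_{n_r}(x_r)$ we assign the \emph{level} $\sum_rrn_r$. The functions in the next lemma are known in quantum optics as squeezed coherent states \cite{Yuen}.

\begin{lemma}\label{states}
There are unit-norm functions $Y(x_1,x_2,\dots)$ and $U=\sum_du_dh_d(x_1)$, and a number $\vartheta\in\R$, such that
\begin{itemize}
\item[i)] the component of $Y$ at level $k$ has squared norm $p_k$, for all $k\ge0$;
\item[ii)] $|Y|=U$ and $(\E U)^2=\sqrt{143}/12$;
\item[iii)] $Z:=\sum_de^{id\vartheta}u_dh_d(x_1)$ satisfies $|Z|=1$.
\end{itemize}
\end{lemma}

\begin{proof}
For complex $\sigma,\beta$ with $|\sigma|<1$, let
\[
G_{\sigma,\beta}(x):=(1+\sigma)^{-1/2}\exp\Big(\frac{\sigma x^2+2\beta x-\beta^2}{2(1+\sigma)}\Big).
\]
A Gaussian integral shows that its Hermite coefficients $y_d$ are given by
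\begin{equation}\label{barg}
\sum_d\frac{y_d\,\zeta^d}{\sqrt{d!}}=\E\,G_{\sigma,\beta}(x_1+\zeta)=\exp(\beta\zeta+\sigma\zeta^2/2).
\end{equation}
Take $\sigma=t$ and $\beta=i/2$, and substitute $\zeta=\sqrt\rho\,(u+iv)$, where $u,v$ are independent centered Gaussians of variance $1/2$. The variables $(u+iv)^d/\sqrt{d!}$ are orthonormal, so
\[
\sum_d|y_d|^2\rho^d=\E\exp\big(-\sqrt\rho\,v+t\rho(u^2-v^2)\big)=P_0(\rho).
\]
Similarly, the squared moduli of the Hermite coefficients of $e^{i\sqrt\alpha x}$ are $e^{-\alpha}\alpha^d/d!$. Let $Y$ be the unit-norm positive multiple of
\[
G_{t,i/2}(x_1)\exp\Big(i\sum_{r\ge2}\sqrt{\alpha_r}\,x_r\Big).
\]
The generating function of its level energies is proportional to $P_0(\rho)\exp(\sum_r\alpha_r\rho^r)=P(\rho)$, and equals one at $\rho=1$. This proves i).

The modulus of $Y$ is proportional to $e^{x_1^2/26}$, so $U:=|Y|=(1-t^2)^{1/4}G_{t,0}$. By \eqref{barg}, $\E U=(1-t^2)^{1/4}$, which is ii).

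Again by \eqref{barg}, $Z=(1-t^2)^{1/4}G_{\sigma,0}$ with $\sigma=te^{2i\vartheta}$. Choose $\cos2\vartheta=-t$. Then $\re\sigma+|\sigma|^2=0$, so $\sigma/(1+\sigma)$ is purely imaginary. Hence $|Z|$ is constant, and the constant is $\|Z\|=1$.
\end{proof}

It remains to implement the steps $|S|\mapsto Y$ and $U\mapsto Z$ by filters. We use the classical approximation of Hermite polynomials by elementary symmetric statistics \cite{RV}.

\begin{proof}[Proof of Proposition \ref{model}]
For $N=1$, take $D=1$ and note that $\E|z_1|=\sqrt\pi/2$. Now let $N\in\{2,3\}$ and $\eta>0$. Choose $k_0\ge1$ such that the truncations $Y_0,U_0,Z_0$ of $Y,U,Z$ to levels at most $k_0$ have error at most $\eta$. These truncations are polynomials in $x_1,\dots,x_{k_0}$, and $\sum_{k>k_0}p_k\le\eta^2$. Let $D:=Ak_0(k_0+1)$ with $A$ a large integer.

\emph{Step 1: Diagonal operators are filters.} For disjoint $I,J\subseteq\{1,\dots,D\}$ with $|I|=|J|=k$, call
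\[
z_{I,J}:=\prod_{d\in I}z_d\prod_{d\in J}\overline{z_d}
\]
a monomial of level $k$. These monomials are orthonormal, and there are $N_k:=D!/(k!^2(D-2k)!)$ of level $k$. We have $\mu(R)z_{I,J}=\mu(\theta_{I,J})z_{I,J}$, where $\theta_{I,J}:=\sum_Ia_d-\sum_Ja_d$.

Choose $1,a_1,\dots,a_D$ linearly independent over the rationals, so that the finitely many points $\theta_{I,J}\in\T$ are distinct. Any values in the closed unit ball of $\C^B$ prescribed at these points can be approximated arbitrarily well by a trigonometric polynomial with values in that ball. To see this, interpolate piecewise linearly and take Fej\'er means.

\emph{Step 2: Approximation by monomials.} Split the $D$ variables into disjoint groups, with $A$ groups of size $2r$ for each $r\le k_0$. On the $j$-th group of size $2r$, pick a monomial of level $r$, and let $v_{r,j}$ be $\sqrt2$ times its real part. These variables are independent and, for fixed $r$, identically distributed. They have mean zero, variance one, and moments of all orders. Set
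\[
X_r:=A^{-1/2}\sum_{j=1}^Av_{r,j},\qquad H_{r,d}:=\binom Ad^{-1/2}\sum_{j_1<\dots<j_d}v_{r,j_1}\cdots v_{r,j_d}.
\]
As $A\to\infty$, the vector $X=(X_r)_r$ converges to $(x_1,\dots,x_{k_0})$ in law and with all moments. Moreover,
\begin{equation}\label{wick}
\|h_d(X_r)-H_{r,d}\|\to0,\qquad\Big\|L_k(|S|^2)-(-1)^kN_k^{-1/2}\sum_{|I|=|J|=k}z_{I,J}\Big\|\to0 .
\end{equation}
Indeed, the norms of all four functions tend to one. In each of the two inner products, only the leading term of the polynomial contributes, because every variable of the multilinear factor has to be matched. The inner products are therefore $\binom Ad^{1/2}\sqrt{d!}\,A^{-d/2}$ and $N_k^{1/2}k!\,D^{-k}$, and both tend to one.

Let $Y^\sharp,U^\sharp,Z^\sharp$ be obtained from $Y_0,U_0,Z_0$ by replacing each $h_d(x_r)$ with $H_{r,d}$. The products $\prod_rH_{r,n_r}$ are orthonormal, and each is a combination of monomials of level $\sum_rrn_r$. Hence $Y^\sharp$ has energy exactly $p_k$ on the monomials of level $k\le k_0$. Also, $Z^\sharp$ arises from $U^\sharp$ by multiplying the monomials of level $k$ by $e^{ik\vartheta}$. With the signs dictated by \eqref{rayleigh} and \eqref{wick}, let
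\[
s:=\sum_{k\le k_0}\pm\sqrt{p_k/N_k}\sum_{|I|=|J|=k}z_{I,J}.
\]
By \eqref{wick} and independence, $\|Y^\sharp-Y_0(X)\|\to0$, and likewise for $U^\sharp$ and $Z^\sharp$. The convergence of $X$ and Lemma \ref{states} now give
\begin{equation}\label{errors}
\big\||S|-s\big\|\le\eta+o(1),\qquad\big\||Y^\sharp|-U^\sharp\big\|\le2\eta+o(1),\qquad\big\||Z^\sharp|-1\big\|\le\eta+o(1).
\end{equation}

\emph{Step 3: The filters.} Let $b$ run through the $B:=D!$ permutations of the variables. At a point $\theta_{I,J}$ of level $k\le k_0$, prescribe the values
\[
\mu_b(\theta_{I,J})=B^{-1/2}\,\frac{\langle Y^\sharp\circ b,z_{I,J}\rangle}{\langle s,z_{I,J}\rangle},\qquad\nu(\theta_{I,J})=e^{ik\vartheta}.
\]
The permutations act transitively on the monomials of level $k$. The average of $|\langle Y^\sharp\circ b,z_{I,J}\rangle|^2$ over $b$ is therefore $p_k/N_k$, so the prescribed vector $(\mu_b(\theta_{I,J}))_b$ has norm one. By Step 1, there are admissible $\mu_b,\nu$ for which the relations
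\[
\mu_b(R)s=B^{-1/2}\,Y^\sharp\circ b,\qquad\nu(R)(U^\sharp\circ b)=Z^\sharp\circ b,\qquad\sum_b|\nu(0)\mu_b(0)|^2=1
\]
hold up to arbitrarily small errors. The last relation comes from level zero.

All operations are non-expansive and permutations preserve the Gaussian measure, so the errors in \eqref{errors} add up. For large $A$ we obtain $\|\cC_RS-B^{-1/2}(1,\dots,1)\|\le5\eta$, and hence $\E\varphi\ge1-5\eta$. This settles $N=3$. If we take $\nu=1$ instead, then $\|\cC_RS-B^{-1/2}(U^\sharp\circ b)_b\|\le4\eta$. Hence $\E\varphi\ge\E U^\sharp-4\eta=\E U-4\eta$, which settles $N=2$.
\end{proof}

\section{A FIRST LAYER OF LOGARITHMIC WIDTH}

Throughout this section, a model with gain $\gamma$ is fixed, and $C_0$ denotes constants that depend only on it. We begin with periodic inputs $f=\sum_{j\in J}f_je(jx)$, where $J\subset\Z$ has $m\ge2$ elements. As in sparse Fourier algorithms \cite{HIKP}, we hash the frequencies into bins and treat large and small coefficients separately.

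Let $w>0$ be so small that the arcs $I_d:=a_d+[-w/2,w/2]$ are disjoint. For channels $r=1,\dots,K$, choose $\tau_r,\beta_r\in[0,1)$, and let $\one_{rd}(j)$ be the indicator of $\tau_rj+\beta_r\in I_d$. Write $\Av$ for the average over $r$. For a tolerance $\kappa\in(0,1)$, we require
\begin{equation}\label{hash}
|\Av\one_{rd}(j)-w|\le\kappa w,\qquad|\Av\one_{rd}(j)\one_{rd'}(j')-w^2|\le\kappa w^2,
\end{equation}
for all $d,d'$ and all $j\ne j'$ in $J$. If $(\tau_r,\beta_r)$ is uniform on $\T^2$, then so is $(\tau_rj+\beta_r,\tau_rj'+\beta_r)$. Hoeffding's inequality and a union bound thus show that \eqref{hash} can be met whenever $K\ge C(D,w,\kappa)\log m$.

Given phases $\xi_{rj}\in\{\pm1,\pm i\}$, define
\[
Z_rf(x):=\Big(w^{-1/2}\sum_j\xi_{rj}\one_{rd}(j)f_je(jx)\Big)_{d=1}^D,\qquad A_rf:=S(Z_rf).
\]
Each $A_r$ is a Fourier multiplier, $\|Z_rf\|^2=D\|A_rf\|^2$, and
\begin{equation}\label{frame}
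(1-\kappa)\|f\|^2\le\Av\|A_rf\|^2\le(1+\kappa)\|f\|^2 .
\end{equation}

The next lemma provides one choice of phases that works for all inputs with small coefficients. The closest earlier result is due to Cherapanamjeri and Nelson \cite{CN}, who obtain uniform Gaussian approximation for randomized Hadamard transforms with $\mathcal O(\log^5m)$ blocks. Our proof treats the worst input as a random variable, as in \cite{RZ}, and uses a sequential coupling in the manner of Marton \cite{Marton}.

We also need the martingale central limit theorem \cite[Corollary 3.1]{HH}, in the following form, which follows by the Cram\'er--Wold device. Consider a sequence of centered martingales in a fixed Euclidean space. If their increments are bounded by constants tending to zero, and their summed conditional covariances converge in probability to a constant matrix, then their terminal values converge in law to the centered Gaussian with that covariance.

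\begin{lemma}\label{clt}
For $\eta\in(0,1)$, there is $\kappa\in(0,\eta]$, depending only on $\eta$ and the model, with the following property. If \eqref{hash} holds and $K\ge C\log m$, where $C$ depends only on $w$, $\eta$, and the model, then the phases can be chosen such that
\[
\Av\int_\T\varphi(Z_rf(x))\,dx\ge\gamma-\eta\qquad\text{whenever }\|f\|=1\text{ and }\max_j|f_j|^2\le\kappa w .
\]
\end{lemma}

\begin{proof}
Suppose that every array $\xi$ has a counterexample $f=f(\xi)$, and draw $\xi$ uniformly at random. Round the real and imaginary parts of each $f_j$ towards zero to multiples of $\kappa/\sqrt{2m}$. The result $g$ satisfies $\|f-g\|\le\kappa$. By \eqref{frame}, replacing $f$ with $g$ changes the average in the lemma by at most $C_0\kappa$.

\emph{Step 1: An entropy bound.} List the frequencies as $j_1,\dots,j_m$ so that $\lambda_s:=|g_{j_s}|^2$ is non-increasing, and put $\lambda_0:=1$. Each pair $W_s:=(j_s,g_{j_s})$ takes at most $Q:=16m^2/\kappa^2$ values. Let $\zeta_s:=(\xi_{rj_s})_r$, and reveal $W_1,\zeta_1,W_2,\zeta_2,\dots$ in this order. Let $\cF_s$ be generated by everything revealed before $\zeta_s$. Denote by $P_s$ and $P_s'$ the conditional probabilities of the observed values of $W_s$ and $\zeta_s$, respectively, given what was revealed earlier.

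A value of $(W_1,\zeta_1,\dots,W_s,\zeta_s)$ prescribes $s$ distinct columns of $\xi$, so it has probability at most $4^{-Ks}$. Thus all partial sums of the sequence $\log(4^KP_sP'_s)$ are non-positive. Summation by parts gives
\[
\sum_s\lambda_s\log(4^KP_s')\le\sum_s\lambda_s\log\frac1{P_s}\le\sum_s\lambda_{s-1}\log\frac1{P_s}.
\]
The weight $\lambda_s$ is known before $\zeta_s$ is revealed, and $\lambda_{s-1}$ is known before $W_s$ is revealed. Taking expectations therefore yields
\[
\E\sum_s\lambda_s\Delta_s\le2\log Q,
\]
where $\Delta_s$ is the relative entropy of the law of $\zeta_s$ given $\cF_s$ with respect to the uniform law. Let $t_{sr}$ be the total variation distance of the $r$-th marginal of this conditional law from the uniform law. Superadditivity of relative entropy with respect to a product measure and Pinsker's inequality give $2\sum_rt_{sr}^2\le\Delta_s$. Since $\sum_{s\ge1}\lambda_s\le1$, Cauchy--Schwarz implies
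\begin{equation}\label{tv}
\E\Av\sum_s\lambda_st_{sr}\le\sqrt{(\log Q)/K}.
\end{equation}

\emph{Step 2: Coupling.} Fix $r$. Using an independent auxiliary variable at each step, couple $\zeta_{sr}$ with a variable $\zeta'_{sr}$ that, given $\cF_s$, is uniform on $\{\pm1,\pm i\}$ and differs from $\zeta_{sr}$ with probability $t_{sr}$. It remains uniform if we also condition on the earlier auxiliary variables. Put
\[
Z'_r(x):=\sum_s\zeta'_{sr}\,w^{-1/2}g_{j_s}e(j_sx)\,(\one_{rd}(j_s))_d .
\]
By Parseval's identity and \eqref{tv},
\begin{equation}\label{couple}
\E\Av\|Z_rg-Z_r'\|^2\le\frac4w\sqrt{(\log Q)/K}.
\end{equation}

\emph{Step 3: Gaussian approximation.} Draw $r$ and $x$ uniformly and independently of everything else, and reveal them first. Then $Z_r'(x)$ is the terminal value of a martingale with increments of norm at most $\sqrt\kappa$. The conditional pseudo-covariances vanish, since the square of a uniform fourth root of unity has mean zero. The conditional covariances sum to the diagonal matrix with entries
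\[
V_{rd}:=w^{-1}\sum_j\one_{rd}(j)|g_j|^2 .
\]
For every $\xi$, \eqref{hash} gives $\Av V_{rd}\ge(1-\kappa)^3$ and
\[
\Av V_{rd}^2\le(1+\kappa)\Big(w^{-1}\sum_j|g_j|^4+\|g\|^4\Big)\le(1+\kappa)^2 .
\]
Hence $\Av(V_{rd}-1)^2\le8\kappa$. Along any sequence of such constructions with $\kappa\to0$, whatever the values of $w$, $m$, and $K$, the vector $Z'_r(x)$ thus converges in law to $z$. Its second moment is at most $2D$ and $\varphi$ is Lipschitz, so $\E\varphi(Z_r'(x))\to\E\varphi(z)\ge\gamma$.

We can therefore fix $\kappa$, depending only on $\eta$ and the model, such that $\E\varphi(Z'_r(x))\ge\gamma-\eta/3$ and the rounding error is at most $\eta/3$. For $K\ge C\log m$, \eqref{couple} shows that replacing $Z'_r$ with $Z_rg$ costs at most $\eta/3$. So $\E\Av\int\varphi(Z_rf)\ge\gamma-\eta$, which contradicts the choice of $f$.
\end{proof}

We next remove the restriction on the coefficients. Very large coefficients are isolated by the hashing and appear as pure tones. Coefficients of intermediate size are dealt with by using several bin widths.

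\begin{lemma}\label{periodic}
For $0<\gamma'<\gamma$, there are at most $C\log m$ multipliers $\sigma_r:J\to\C$ with $\sum_r|\sigma_r|^2\le1$, and delays $\tau_r\in[0,1)$, such that
\[
\sum_r\Big|\int_\T\cC_{\tau_r}\Big(\sum_j\sigma_r(j)f_je(j\,\cdot)\Big)\Big|^2\ge\gamma'^2\sum_j|f_j|^2,\qquad\forall(f_j)\in\C^J .
\]
Here $|\cdot|$ is the Euclidean norm, and $C$ depends only on $\gamma'$ and the model.
\end{lemma}

\begin{proof}
Let $\eta$ be small, take $\kappa$ from Lemma \ref{clt}, and put $H:=\lceil\eta^{-2}\rceil$. Choose $H$ small widths $w$ for which the intervals $(\kappa\eta^2w,\,Dw/\eta^2]$ are pairwise disjoint. For each width, construct $K$ channels as in Lemma \ref{clt}, with a common $K\le C\log m$.

Let $\|f\|=1$ and fix one of the widths. Split $f=f^-+f^0+f^+$ according to whether $|f_j|^2$ lies below, in, or above the corresponding interval. The functional $\Gamma_r(F):=|\int_\T\cC_{\tau_r}F|$ is positively homogeneous and $1$-Lipschitz on $L^2(\T)$.

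\emph{Small coefficients.} If $\one_{rd}(j)=1$, then $|e(l(\tau_rj+\beta_r))-e(la_d)|\le\pi|l|w$. Thus, for every input $g$,
\[
\|e(l\beta_r)Z_rg(\cdot+l\tau_r)-R^lZ_rg\|\le\pi|l|w\|Z_rg\|.
\]
By \eqref{local}, it follows that $\|\cC_{\tau_r}A_rg-(\cC_RS)(Z_rg)\|\le C_0w\|Z_rg\|$, and hence
\[
\Gamma_r(A_rg)\ge\int_\T\varphi(Z_rg)-C_0w\|Z_rg\|.
\]
If $\|f^-\|\ge\eta$, then Lemma \ref{clt} applies to $g=f^-/\|f^-\|$. It gives $\Av\Gamma_r(A_rg)\ge\gamma-2\eta$, provided that the widths were chosen small enough. Therefore
\begin{equation}\label{light}
\Av\Gamma_r(A_rf^-)^2\ge\gamma^2\|f^-\|^2-4\eta .
\end{equation}
This inequality is trivial if $\|f^-\|<\eta$.

\emph{Large coefficients.} The function $f^+$ has at most $\eta^2/(Dw)$ frequencies. Let $n_r$ be the number of them that fall into a bin of channel $r$. The second condition in \eqref{hash} and a union bound give
\begin{equation}\label{collide}
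\Av\one_{\{n_r\ge1\}}\|A_rf^-\|^2\le2\eta^2,\qquad\Av\one_{\{n_r\ge2\}}\|A_rf^+\|^2\le2\eta^2 .
\end{equation}
Let $F_r$ be $A_rf^-$ if $n_r=0$, let it be $A_rf^+$ if $n_r=1$, and let it be zero otherwise. Then
\[
\Av\|A_r(f^-+f^+)-F_r\|^2\le4\eta^2 .
\]
If $n_r=1$, then $|F_r|$ is constant, so $\Gamma_r(F_r)\ge\gamma\|F_r\|$ by \eqref{gain}. Together with \eqref{frame}, \eqref{light}, and \eqref{collide}, this gives
\[
\Av\Gamma_r(F_r)^2\ge\gamma^2(1-\|f^0\|^2)-9\eta .
\]

\emph{Averaging over the widths.} Each coefficient belongs to $f^0$ for at most one width, so the mean of $\|f^0\|^2$ over the widths is at most $\eta^2$. By the Lipschitz property and \eqref{frame}, the root mean square of $\Gamma_r(A_rf)$ over all $HK$ channels is at least $\sqrt{\gamma^2-10\eta}-4\eta$. Let the $\sigma_r$ be the multipliers of $A_r/\sqrt{(1+\kappa)HK}$. They satisfy $\sum_r|\sigma_r|^2\le1$ by \eqref{frame}, and the claim follows for small $\eta$.
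\end{proof}

Finally, we pass from the circle to the line. The first layer will keep only thin slices of the spectrum around a shifted copy of $\Z$, so that its output is locally almost periodic.

\begin{proof}[Proof of Proposition \ref{transfer}]
Choose $\gamma'<\gamma$ and $\eta>0$ with $\gamma'-3\eta\ge\sqrt{1-\eps}$. Rescale so that $\delta=1/\eta$ and $L=M/\eta$, and apply Lemma \ref{periodic} to $J=\{j\in\Z:|j|\le L+2\}$.

Let $\psi$ be smooth, real-valued, and supported in $[-1,1]$, with $\sum_{k\in\Z}\psi(\omega-k)^2=1$. For an integer $n\ge2$ and $0\le u<n$, put $\psi_{uj}(\omega):=\psi(n(\omega-j)-u)$. The first-layer filters are
\[
\widehat{g_{ur}}:=\sum_{j\in J}\sigma_r(j)\psi_{uj}.
\]
For fixed $u$, the $\psi_{uj}$ have essentially disjoint supports, so $\sum_{u,r}|\widehat{g_{ur}}|^2\le1$.

For $f\in L_L^2(\R)$, write the inverse Fourier transform of $\widehat f\psi_{uj}$ as $e((j+u/n)x)f_{uj}(x)$. Then $f_{uj}$ has bandwidth $1/n$, and $\sum_{u,j}\|f_{uj}\|^2=\|f\|^2$. Set
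\[
F_{ur}(x):=\sum_j\sigma_r(j)f_{uj}(x)e(jx),\qquad F^y_{ur}(x):=\sum_j\sigma_r(j)f_{uj}(y)e(jx).
\]
We have $|f*g_{ur}|=|F_{ur}|$, and $F^y_{ur}$ is periodic. For fixed $s$, Plancherel's theorem in the variable $y$ gives
\begin{equation}\label{freeze}
\sum_{u,r}\int_\R|F_{ur}(y+s)-F_{ur}^y(y+s)|^2dy\le\sum_{u,j}\|f_{uj}(\cdot+s)-f_{uj}\|^2\le(2\pi s/n)^2\|f\|^2 .
\end{equation}

Let $\mathbf U:=(\cC_{\tau_r}F_{ur})_{u,r}$. Apply Lemma \ref{periodic} to the coefficients $(f_{uj}(y))_j$, sum over $u$, and integrate over $y$. By \eqref{local}, Minkowski's inequality, and \eqref{freeze} for $|s|\le l_0+1$, we obtain
\[
\|\mathbf U*\one_{[-1,0]}\|=\Big(\sum_{u,r}\int_\R\Big|\int_y^{y+1}\cC_{\tau_r}F_{ur}\Big|^2dy\Big)^{1/2}\ge(\gamma'-C_0/n)\|f\|.
\]
Fix $n\ge C_0/\eta$. Choose a smooth $\widehat\chi$ with $\one_{[-\delta/2,\delta/2]}\le\widehat\chi\le\one_{[-\delta,\delta]}$. The Fourier transform of $\one_{[-1,0]}$ is bounded in modulus by $\widehat\chi+\eta$, and $\|\mathbf U\|\le\|f\|$. Hence $\|\mathbf U*\chi\|\ge(\gamma'-2\eta)\|f\|$. We use $\chi$ as the output-generating filter in layer $N$, and zero in the earlier layers.

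The multipliers $\mu_b(\tau_r\omega)$ and $\nu(\tau_r\omega)$ in layers two and three do not yet come from $L^1\cap L^2$. Multiplying them by $(1-|\omega|/\Lambda)_+$ remedies this and preserves \eqref{bessel}. Neither the filter banks nor the modulus increase the $L^2$-norm of the derivative, and $\|f'\|\le2\pi L\|f\|$. The modification therefore changes $\mathbf U$ by at most $2(L/\Lambda)\|f\|$, which is at most $\eta\|f\|$ for large $\Lambda$.

The resulting network satisfies \eqref{goal}. It has at most $1+n(1+2B)\,C\log|J|=\mathcal O(\log M)$ nodes.
\end{proof}

\section{LOWER BOUNDS ON THE NUMBER OF NODES}

We now identify three restrictions, each of which rules out the conclusion of Theorem \ref{main} for small $\eps$.

\begin{theorem}\label{lower}
Suppose that a network with $\Xi$ nodes and depth at most $N$, where $N\ge1$, satisfies \eqref{goal}.
\begin{itemize}
\item[i)] If $\|g_q\|_1\le G$ for all $q$, where $G\ge1$, then $\Xi\ge\frac23(1-\eps)G^{-2N}M$.
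\item[ii)] If $N=1$, then $\Xi\ge(1-\frac\pi4-\eps)M$ and $\Xi\ge c(\eps)\log M$, with $c(\eps)>0$.
\item[iii)] If all $g_q$ are real-valued, then $\Xi\ge(1-C^N\eps^{1/5})M$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale so that $\delta=1$ and $L=M$. Put $n:=\lceil M\rceil-1$ and $m:=2n+1\ge M$. The network also acts on periodic functions, and we set $o_q(f):=\int_\T U[q]f$. We claim that
\begin{equation}\label{per}
\sum_q|\widehat{\chi_q}(0)|^2|o_q(f)|^2\ge(1-\eps)\|f\|^2
\end{equation}
for all trigonometric polynomials $f$ of degree at most $n$.

To see this, let $\phi\ge0$ be a band-limited Schwartz function of unit norm, and let $\phi_T:=T^{-1/2}\phi(\cdot/T)$. For bounded periodic $F$ and $g\in L^1(\R)$, we have $\|(\phi_TF)*g-\phi_T(F*g)\|\to0$ and $\|\phi_TF\|\to\|F\|_{L^2(\T)}$ as $T\to\infty$. Multiplication by $\phi_T$ commutes with the modulus, and $\widehat{\chi_q}$ vanishes at the non-zero integers by continuity. Since $\phi_Tf\in L^2_L(\R)$ for large $T$, \eqref{per} follows from \eqref{goal}. Note that each $o_q$ is $1$-Lipschitz on $L^2(\T)$.

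i) The Fej\'er kernel $f$ of degree $n$ has $\|f\|_1=1$ and $\|f\|^2\ge2M/3$. Young's inequality gives $|o_q(f)|\le G^N$, and \eqref{per} yields the claim.

ii) Let the Fourier coefficients of $f$ be independent standard complex Gaussians. For a first-layer node $q$, the variable $(f*g_q)(x)$ is complex Gaussian with variance $s_q^2:=\sum_{|j|\le n}|\widehat{g_q}(j)|^2$, and $\sum_qs_q^2\le m$. Thus $\E o_q=\frac{\sqrt\pi}2s_q$. The variance of $o_q$ is at most one by the Gaussian Poincar\'e inequality, and the root contributes at most one. Taking expectations in \eqref{per} gives $(1-\eps)m\le\frac\pi4m+\Xi$, which is the first bound.

For the second bound, we use the density argument for Hilbert cubes. Put $\eta:=\sqrt{1-\eps}/3$. The vectors $(\widehat{g_q}(j))_q$ lie in the unit ball of $\C^{\Xi-1}$. By a covering argument, there is a set $A_0\subseteq\{1,\dots,n\}$ of density at least $\alpha:=(\eta/3)^{2\Xi}$ on which they are within $\eta$ of a single vector in that ball. If $f$ has spectrum in $A_0$, the left-hand side of \eqref{per} is at most $(\|f\|_1+\eta\|f\|)^2$. Hence every such $f$ satisfies
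\begin{equation}\label{lambda}
\|f\|_1\ge2\eta\|f\|.
\end{equation}

Starting from $f_0:=1$, we choose integers $k\ge1$ in turn and set $f_{d+1}:=f_d\cdot(1+e(kx))$ and $A_{d+1}:=A_d\cap(A_d-k)$. Then $e(jx)f_d$ has spectrum in $A_0$ for all $j\in A_d$. We only use \emph{good} $k$, meaning that $\|f_{d+1}\|^2=2\|f_d\|^2$ and $\|f_{d+1}\|_1\le\frac43\|f_d\|_1$.

The first condition excludes at most $4^d$ values of $k$. For the second, note that $|1+e(x)|$ has mean $4/\pi<4/3$ and absolutely summable Fourier coefficients $b_l$. The sequence
\[
k\mapsto\|f_{d+1}\|_1-\frac4\pi\|f_d\|_1=\sum_{l\ne0}b_l\widehat{|f_d|}(-lk)
\]
has $\ell^2$-norm $\mathcal O(2^{d/2})$, and $\|f_d\|_1\ge1$. So only $\mathcal O(4^d)$ values of $k$ fail to be good. We have $\sum_{k\ge1}|A_d\cap(A_d-k)|=\binom{|A_d|}2$. As long as $|A_d|\ge C4^d$, there is therefore a good $k$ with $|A_{d+1}|\ge|A_d|^2/(4n)$, and this maintains $|A_d|\ge4n(\alpha/4)^{2^d}$.

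Since $\|f_d\|_1\le(4/(3\sqrt2))^d\|f_d\|$, \eqref{lambda} forces the process to stop within $d_0=d_0(\eps)$ steps. Hence $4n(\alpha/4)^{2^{d_0}}<C4^{d_0}$. Taking logarithms gives $\Xi\ge c(\eps)\log M$.

iii) Let $f,\tilde f$ be independent standard Gaussian vectors in the $m$-dimensional space of real trigonometric polynomials of degree at most $n$. Put $f_\theta:=f\cos\theta+\tilde f\sin\theta$. Let $V_q(\theta)$ be the result of applying to $U[q]f_\theta$ the multiplier
\[
\Big(1-|\widehat{\chi_q}|^2-\sum_{q'\text{ child of }q}|\widehat{g_{q'}}|^2\Big)^{1/2}.
\]
This is the part of the signal that is lost at node $q$. Expand $V_q(\theta)=\sum_lV_{q,l}e^{il\theta}$ and set $E_l:=\sum_q\E\|V_{q,l}\|^2$. We estimate three moments of this sequence.

First, summing Parseval's identity over the tree and using \eqref{per} gives $\sum_lE_l\le\eps m$.

Second, every function $F$ to which the modulus is applied is real-valued and Lipschitz in $\theta$, so $|\partial_\theta|F||=|\partial_\theta F|$ almost everywhere. The same summation thus applies to derivatives and gives
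\[
\|\partial_\theta f_\theta\|^2=\sum_q|\widehat{\chi_q}(0)|^2|\partial_\theta o_q(f_\theta)|^2+\sum_q\|\partial_\theta V_q\|^2 .
\]
The vector $\partial_\theta f_\theta$ is standard Gaussian and independent of $f_\theta$. Therefore $\E|\partial_\theta o_q(f_\theta)|^2=\E|\nabla o_q(f_\theta)|^2\le1$, and $\sum_ll^2E_l\ge m-\Xi$.

Third, a theorem of Bourdaud and Meyer \cite{BM} states that $\||F|\|_{H^s(\R)}\le C_s\|F\|_{H^s(\R)}$ for real-valued $F$ and $0<s<3/2$. Multiplication by a smooth non-negative cutoff transfers this inequality to periodic functions. We apply it with $s=5/4$ in the variable $\theta$, for each $x$ and in each layer. The filter banks are contractions that act in $x$ only, so $\sum_l|l|^{5/2}E_l\le C_1^Nm$ with an absolute constant $C_1$.

H\"older's inequality now yields
\[
m-\Xi\le\sum_ll^2E_l\le\Big(\sum_lE_l\Big)^{1/5}\Big(\sum_l|l|^{5/2}E_l\Big)^{4/5}\le\eps^{1/5}C_1^{4N/5}m,
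\]
which completes the proof.
\end{proof}

Part i) covers the networks in \cite{Topology} for every fixed prototype function or mother wavelet, as modulation and $L^1$-normalized dilation preserve the $L^1$-norm. At fixed depth, no pruning of these networks to $o(M)$ nodes can satisfy \eqref{goal}.

A single layer of WH filters with bandwidth a small multiple of $\sqrt\eps\,\delta$ satisfies \eqref{goal}, because the modulus does not increase the norm of the derivative of a demodulated filter output. Together with Theorem \ref{main} and part ii), this gives, for fixed $\eps$,
\[
\Xi_1(\eps,M)=\begin{cases}\Theta(\log M),&\text{if }\eps>1-\pi/4,\\ \Theta(M),&\text{if }\eps<1-\pi/4.\end{cases}
\]
In the second regime, two additional layers thus reduce the required size exponentially. By part iii), real-valued filters cannot achieve this reduction for all $\eps$ at any fixed depth. We do not know whether two layers with complex-valued filters can, nor whether the factor $\log M$ is optimal at depth three.

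\end{document}
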